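# Nearly Optimal Randomized Descent Methods for Dykstra-Like Problems with Any Given Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize a sum of $m$ convex functions of separate blocks of variables, coupled by a known quadratic form with Hessian $H$, and we count the block proximal steps. Let $H$ be positive definite and $\chi_i^2=\lambda_{\max}(H_{ii}(H^{-1})_{ii})$. A randomized method which uses $H^{-1}$ reduces the expected squared error by a factor $\varepsilon$ in $\lceil\frac12\sum_i(1+\chi_i)\log\frac1\varepsilon\rceil$ steps. Conversely, for every such $H$, any randomized method needs $\frac14\sum_i\sqrt{\chi_i^2-1}\,\log\frac1\varepsilon$ steps in the worst case, if the variables may have arbitrarily many channels. For semidefinite $H$ we determine the complexity in the same model, up to universal constants and an additive term $m\log(m/\varepsilon)$. The upper bound extends to convex couplings which are smooth and have a smooth conjugate. In the positive definite quadratic case, $H^{-1}$ can be replaced by a preconditioner. This gives a solver of nearly linear cost for elliptic problems with arbitrary convex nodal terms, on uniformly refined meshes in dimensions two and three.

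**Keywords** Block descent algorithms · Dykstra's algorithm · Randomized methods · Oracle complexity · Obstacle problems

## 1 Introduction

When two nonsmooth convex terms are coupled by a quadratic, alternating minimization can be accelerated. This was shown by Chambolle and Pock [6], and extended by Chambolle, Tan and Vaiter [7] to strongly convex objectives and to several inner descent steps. These works split a large problem into many small ones which are easy to solve. The authors of [7] expect from their techniques better constants than those of generic accelerated methods, but not a better order.

This leaves open how much a given splitting allows one to gain, if the small problems may be visited in any order and their solutions combined in any way. We answer this question for randomized methods, separately for each coupling. The answer depends only on the angle which each block makes with all the others. It can be smaller than the bounds of accelerated coordinate descent by a factor of order $\sqrt m$.

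### 1.1 The Problem

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_m$, $m\ge2$, be a product of Euclidean spaces. We consider

$$\min_{x\in\mathcal X}\ \mathcal E(x):=\sum_{i=1}^m f_i(x_i)+q(x),\qquad q(x)=\tfrac12\langle x,Hx\rangle-\langle b,x\rangle, \tag{1}$$

where $H=(H_{ij})$ is symmetric positive semidefinite. We write $\|x\|_H^2=\langle x,Hx\rangle$.

The model case is the computation of a proximity operator,

$$\min_z\ \sum_i g_i(K_iz)+\tfrac12\|z-z^0\|^2 .$$

Its dual has the form (1), with $f_i=g_i^*$ and $H_{ij}=K_iK_j^*$, and Dykstra's algorithm [4] is cyclic minimization on this dual. The primal point is $z=z^0-\sum_iK_i^*x_i$, so that $\|x-x^*\|_H$ is the primal error. Any known strong convexity of $f_i$ can be moved into $H_{ii}$.

For $H>0$, let

$$\chi_i(H)=\lambda_{\max}\big(H_{ii}(H^{-1})_{ii}\big)^{1/2}\ \ge1. \tag{2}$$

Let $T(H,\varepsilon)$ be the least number of calls to proximity operators of the $f_i$ with which a randomized method can guarantee $\mathbb E\|x-x^*\|_H^2\le\varepsilon\|x^0-x^*\|_H^2$. The guarantee must hold for all convex $f_i$ and any number of channels (see Sect. 1.2). Theorems 1 and 5 show that, for **every** $H>0$ and $0<\varepsilon<1$,

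$$\frac14\sum_{i}\sqrt{\chi_i(H)^2-1}\ \log\frac1\varepsilon\ \le\ T(H,\varepsilon)\ \le\ \Big\lceil\frac12\sum_{i}\big(1+\chi_i(H)\big)\log\frac1\varepsilon\Big\rceil. \tag{3}$$

Apart from rounding, the ratio of these bounds is at most $2(\bar\chi+1)/(\bar\chi-1)$, where $\bar\chi$ is the mean of the $\chi_i(H)$. Thus (3) is sharp up to a constant unless $\bar\chi$ is close to $1$.

The best general bounds we know of come from accelerated random coordinate descent [1,13,17,20,21]. If $H\ge\operatorname{diag}(\sigma_iI)$, they are of order

$$\sum_i\sqrt{\|H_{ii}\|/\sigma_i}\ \log\frac1\varepsilon. \tag{4}$$

Since $(H^{-1})_{ii}\le I/\sigma_i$, the upper bound in (3) is never of larger order. One may also apply these methods to the Fenchel dual of (1), which replaces $H$ by $H^{-1}$ in (4). The same comparison holds, because $\chi_i(H^{-1})=\chi_i(H)$.

Both versions of (4) can be far from (3). Take scalar blocks, with $m$ even. Let $H$ have eigenvalues $m$ and $1/m$ on two orthogonal vectors with entries $\pm1$, and let its other eigenvalues be $1$. Then $\chi_i(H)\le2$. On the other hand $H_{ii}\ge1$ and $\sum_i\sigma_i\le1$, so the sum in (4) is at least $m^{3/2}$. The same is true for $H^{-1}$.

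Our method accelerates through long proximal steps, without overrelaxation. Its closest relative is Defazio's Point-SAGA [12], which does this for finite sums. Taking a geometric mean of two curvatures as the step is classical for Douglas–Rachford splitting [14,18], where the curvatures are global ones. Here they are those of a single block, with the other blocks either frozen or minimized out. Sharp estimates for unaccelerated cyclic sweeps on (1) are given in [24].

The lower bounds of Lan and Zhou [16] and of Woodworth and Srebro [23] concern finite sums, which correspond to one particular family of couplings. We borrow from them the use of direct sums of chains of Nesterov's type [19], and we build such chains inside an arbitrary $H$. The passage to unrestricted methods uses a random rotation, in the spirit of [23] and of the block Krylov reduction of [10].

Section 2 contains the inequality behind all our algorithms. Section 3 treats the strongly convex case, first with $H^{-1}$, then with a preconditioner, and then for nonquadratic couplings. Section 4 treats semidefinite $H$. The lower bounds are in Sect. 5, with one proof postponed to the Appendix. Section 6 applies the results to obstacle-type problems and to the even/odd splitting of the total variation.

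### 1.2 Main Assumptions

The $f_i$ are convex, proper and lower semicontinuous, and (1) has a minimizer $x^*$. With $y^*=\nabla q(x^*)$, we then have $-y_i^*\in\partial f_i(x_i^*)$ for all $i$.

The problem *with $n$ channels* has blocks $\mathcal X_i\otimes\mathbb R^n$ and coupling $H\otimes I_n$, as when one passes from gray to color images. The $f_i$ may couple the channels. The numbers (2) do not depend on $n$, and we usually omit $\otimes I_n$.

A *method* knows $H$, $b$, $n$ and a starting point $x^0$. In one *call*, it chooses an index $i$, a positive definite operator $M$ on $\mathcal X_i$ and a point $c$, and it receives

$$\arg\min_\xi\ f_i(\xi)+\tfrac12\|\xi-c\|_{M\otimes I_n}^2 .$$

This covers proximal descent steps and, if $H_{ii}>0$, exact block minimizations. The choices and the final output are arbitrary measurable functions of the previous answers and of a random seed.

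The complexity $T(H,\varepsilon)$ is the least $T$ such that, for every $n$, some method with at most $T$ calls achieves the guarantee on all instances. As usual in oracle complexity, the upper bounds hold for every $n$, while the lower bounds use large $n$. Arithmetic operations are counted only in Sect. 6.1.

## 2 Sufficient Descent Rules

### 2.1 General Updates

Given $\bar x,\bar y\in\mathcal X$, an index $i$ and a metric $M>0$, one call computes

$$u=\mathcal U_{i,M}(\bar x,\bar y):=\arg\min_{u\in\mathcal X_i}\ f_i(\bar x_i+u)+\langle\bar y_i,u\rangle+\tfrac12\|u\|_M^2 .$$

Let $\bar e=\bar x-x^*$ and $\bar d=\bar y-y^*$. Since $-\bar y_i-Mu\in\partial f_i(\bar x_i+u)$, the monotonicity of $\partial f_i$ gives $\langle\bar e_i+u,\bar d_i+Mu\rangle\le0$. Equivalently,

$$\langle\bar d_i,u\rangle+\langle\bar e_i,Mu\rangle+\|u\|_M^2\ \le\ -\langle\bar e_i,\bar d_i\rangle. \tag{5}$$

The right-hand side has no sign. However, if $\bar y=\nabla q(\bar x)$, its sum over $i$ is $-\|\bar e\|_H^2$. We will therefore choose updates which produce the left-hand side of (5), and probabilities which give all the right-hand sides the same weight.

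### 2.2 The Choice of the Metrics

Let $\iota_i:\mathcal X_i\to\mathcal X$ be the injection and $P_i=\iota_i\iota_i^*$. For $S>0$, the minimum of $\|x\|_S^2$ under the constraint $x_i=\xi$ is $\langle\xi,((S^{-1})_{ii})^{-1}\xi\rangle$. Hence

$$\chi_i(S)=\sup_{x\ne0}\frac{\|P_ix\|_S}{\|x\|_S}=\frac1{\sin\vartheta_i}, \tag{6}$$

where $\vartheta_i$ is the angle between the range and the kernel of $P_i$, in the scalar product defined by $S$.

We call a pair $(M_i,\chi_i)$ *admissible for $S$* if

$$S_{ii}\le\chi_iM_i,\qquad M_i(S^{-1})_{ii}M_i\le\chi_iM_i. \tag{7}$$

The value $\chi_i=\chi_i(S)$ can always be reached. Indeed, let $G=(S^{-1})_{ii}$ and $C=G^{1/2}S_{ii}G^{1/2}$, and set

$$M_i=G^{-1/2}C^{1/2}G^{-1/2}. \tag{8}$$

Then $M_iGM_i=S_{ii}$, and $C\le\chi_i(S)\,C^{1/2}$ gives $S_{ii}\le\chi_i(S)M_i$. This metric is the geometric mean of the diagonal block $S_{ii}$ and the Schur complement $G^{-1}$.

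If only Euclidean proximity operators are available, one can use the admissible pair $M_i=(\|S_{ii}\|/\|G\|)^{1/2}I$, $\chi_i=(\|S_{ii}\|\,\|G\|)^{1/2}$.

## 3 The Strongly Convex Case

### 3.1 The Basic Method

Let $H>0$ and let $(M_i,\chi_i)$ be admissible for $H$. Given $x$, let $e=x-x^*$, $u=\mathcal U_{i,M_i}(x,\nabla q(x))$ and

$$x^+=x+\tau\big(\iota_iu+H^{-1}\iota_iM_iu\big).$$

The first term moves only the $i$th block of $x$. The second moves only the $i$th block of $\nabla q(x)$. By (7),

$$\|\iota_iu+H^{-1}\iota_iM_iu\|_H^2=\big\langle u,\big(H_{ii}+2M_i+M_i(H^{-1})_{ii}M_i\big)u\big\rangle\le2(1+\chi_i)\|u\|_{M_i}^2 .$$

With $\tau=1/(1+\chi_i)$, it follows from (5) that

$$\begin{aligned}\|x^+-x^*\|_H^2&\le\|e\|_H^2+2\tau\Big(\langle(He)_i,u\rangle+\langle e_i,M_iu\rangle+\|u\|_{M_i}^2\Big)\\&\le\|e\|_H^2-\frac2{1+\chi_i}\langle e_i,(He)_i\rangle .\end{aligned}$$

Averaging over $i$, with weights proportional to $1+\chi_i$, proves the following result.

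> **Algorithm 1** Randomized block descent
>
> Input: $x^0$ and pairs $(M_i,\chi_i)$ admissible for $H$.
>
> For $t\ge0$:
> 1. Draw $i$ with probability proportional to $1+\chi_i$.
> 2. Compute $u=\mathcal U_{i,M_i}(x^t,\nabla q(x^t))$.
> 3. Set $x^{t+1}=x^t+(\iota_iu+H^{-1}\iota_iM_iu)/(1+\chi_i)$.

**Theorem 1** *If $H>0$, the iterates of Algorithm 1 satisfy*

$$\mathbb E\|x^t-x^*\|_H^2\le\Big(1-\frac2{\sum_i(1+\chi_i)}\Big)^t\|x^0-x^*\|_H^2 .$$

*With the metrics (8), this gives the upper bound in (3).*

*Remark* The iterates need not lie in the domain of $\mathcal E$. A final proximal gradient step of length $1/\|H\|$ costs $m$ calls and gives a point whose energy gap is at most $\frac12\|H\|\,\|x^t-x^*\|^2$. To bound the energy, it is thus enough to put the condition number of $H$ inside the logarithm.

### 3.2 Replacing the Inverse by a Preconditioner

If $H$ is dense and $H^{-1}$ has been computed, a step of Algorithm 1 costs about as much as a step of coordinate descent. If $H$ is sparse, one wants to avoid the inverse. Assume that a symmetric operator $B$ and a number $\kappa\ge1$ are given, with

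$$H^{-1}\le B\le\kappa H^{-1}. \tag{9}$$

We keep a second variable $y$, which approximates $y^*$. Let

$$e=x-x^*,\qquad d=y-y^*,\qquad r=y-\nabla q(x)=d-He,$$

and consider

$$V=\langle e,d\rangle+\tfrac12\|r\|_B^2=\|e\|_H^2+\langle e,r\rangle+\tfrac12\|r\|_B^2 .$$

By (9), $V\ge\frac12\|e\|_H^2+\frac12\|e+H^{-1}r\|_H^2\ge\frac12\|e\|_H^2$. Since $BHB\ge B$, we also have

$$A:=\|Br\|_H^2-\tfrac12\|r\|_B^2\ \ge\ \tfrac12\|Br\|_H^2 .$$

The calls are made at $\bar x=x+Br$, $\bar y=y-HBr$. For these points,

$$\langle\bar e,\bar d\rangle=\langle e,d\rangle+\|r\|_B^2-\|Br\|_H^2=V-A. \tag{10}$$

*Block steps.* Let $u=\mathcal U_{i,M_i}(\bar x,\bar y)$. We add $\tau u$ to $x_i$ and $\tau M_iu$ to $y_i$. Then $r$ changes by $\tau w$, where $w=\iota_iM_iu-H\iota_iu$, and $V$ changes by

$$\tau\big(\langle\bar d_i,u\rangle+\langle\bar e_i,M_iu\rangle\big)+\tau^2\big(\|u\|_{M_i}^2+\tfrac12\|w\|_B^2\big).$$

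By (9) and (7),

$$\tfrac12\|w\|_B^2\le\tfrac\kappa2\big\langle u,\big(M_i(H^{-1})_{ii}M_i-2M_i+H_{ii}\big)u\big\rangle\le\kappa(\chi_i-1)\|u\|_{M_i}^2 .$$

For $\tau=1/(\kappa\chi_i)$, (5) shows that the change of $V$ is at most $-\langle\bar e_i,\bar d_i\rangle/(\kappa\chi_i)$.

*Global steps.* To compensate for the term $A$ in (10), we sometimes add $\theta Br$ to $x$ and $-\theta HBr$ to $y$. Then $r$ becomes $r-2\theta HBr$, and $V$ changes by

$$\theta\|r\|_B^2-(2\theta+\theta^2)\|Br\|_H^2+2\theta^2\|HBr\|_B^2\ \le\ -2\theta A+4\kappa\theta^2A .$$

Here we used $\|HBr\|_B^2\le\kappa\|Br\|_H^2\le2\kappa A$. For $\theta=1/(4\kappa)$, the change is at most $-A/(4\kappa)$.

> **Algorithm 2** Preconditioned randomized block descent
>
> Input: $x=x^0$, admissible pairs for $H$, and $B,\kappa$ as in (9). Let $y=\nabla q(x^0)$ and $Z=4+\sum_i\chi_i$.
>
> At each step, with $r=y-\nabla q(x)$, do one of the following.
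> - With probability $\chi_i/Z$, compute $u=\mathcal U_{i,M_i}(x+Br,\,y-HBr)$ and add $(u,M_iu)/(\kappa\chi_i)$ to $(x_i,y_i)$.
> - With probability $4/Z$, add $(Br,-HBr)/(4\kappa)$ to $(x,y)$.

By (10), the expected change of $V$ in one step is at most $-(V-A)/(\kappa Z)-A/(\kappa Z)=-V/(\kappa Z)$. Initially $V=\|x^0-x^*\|_H^2$. We have proved:

**Theorem 2** *If $H>0$ and (9) holds, the iterates of Algorithm 2 satisfy*

$$\mathbb E\|x^t-x^*\|_H^2\le2\Big(1-\frac1{\kappa(4+\sum_i\chi_i)}\Big)^t\|x^0-x^*\|_H^2 .$$

### 3.3 Nonquadratic Couplings

For $B=H^{-1}$, the function $V$ above equals $\frac12\|e\|_H^2+\frac12\|d\|_{H^{-1}}^2$. This is a sum of two Bregman distances, which suggests an extension.

Replace $q$ in (1) by a convex function $h$ such that $h$ and $h^*$ are finite and differentiable. In place of (7), assume that for all $x,y\in\mathcal X$, all $i$ and all $u\in\mathcal X_i$,

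$$\begin{aligned}h(x+\iota_iu)&\le h(x)+\langle\nabla_ih(x),u\rangle+\tfrac{\chi_i}2\|u\|_{M_i}^2,\\ h^*(y+\iota_iM_iu)&\le h^*(y)+\langle\nabla_ih^*(y),M_iu\rangle+\tfrac{\chi_i}2\|u\|_{M_i}^2 .\end{aligned} \tag{11}$$

For instance, if the blockwise Lipschitz constants of $\nabla h$ and $\nabla h^*$ are $L_i$ and $L_i^*$, one can take $\chi_i=\sqrt{L_iL_i^*}$ and $M_i=\sqrt{L_i/L_i^*}\,I$.

Let $Z=\sum_i\chi_i$ and $\mathbf M=\operatorname{diag}(M_i)$. The point $x+v$ is the average of the points $x+(Z/\chi_i)\iota_iv_i$ with weights $\chi_i/Z$. Convexity and (11) then show that $h$ is $Z$-smooth for the norm $\|\cdot\|_{\mathbf M}$. Likewise, $h^*$ is $Z$-smooth for $\|\cdot\|_{\mathbf M^{-1}}$. In particular $h$ is strongly convex, so $x^*$ exists, and (5) holds with $y^*=\nabla h(x^*)$.

Let $V(x,y)=D_h(x,x^*)+D_{h^*}(y,y^*)$, where $D_h(x,x^*)=h(x)-h(x^*)-\langle\nabla h(x^*),x-x^*\rangle$. Set $\theta=1/(2Z)$. Given $(x,y)$, define $(x',y')$ by

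$$x'=\frac{x+\theta\nabla h^*(y')}{1+\theta},\qquad y'=\frac{y+\theta\nabla h(x')}{1+\theta}. \tag{12}$$

This is the fixed point of a contraction of ratio at most $1/2$, and it involves no call.

Let $\bar x=\nabla h^*(y')$, $\bar y=\nabla h(x')$ and $V'=V(x',y')$. The gradient of $V$ at $(x',y')$ is $(\bar d,\bar e)$. Using the convexity of $V$ twice, we find

$$\begin{aligned}V'-V(x,y)&\le\theta\langle\bar d,\bar x-x'\rangle+\theta\langle\bar e,\bar y-y'\rangle\\&=2\theta\langle\bar e,\bar d\rangle-\theta\big(\langle\bar d,x'-x^*\rangle+\langle\bar e,y'-y^*\rangle\big)\ \le\ \frac{\langle\bar e,\bar d\rangle}Z-\theta V'.\end{aligned} \tag{13}$$

Now draw $i$ with probability $\chi_i/Z$, and let

$$u=\mathcal U_{i,M_i}(\bar x,\bar y),\qquad x^+=x'+\iota_iu/\chi_i,\qquad y^+=y'+\iota_iM_iu/\chi_i. \tag{14}$$

By (11) and (5), the new value satisfies $V^+\le V'-\langle\bar e_i,\bar d_i\rangle/\chi_i$. Hence $\mathbb EV^+\le V'-\langle\bar e,\bar d\rangle/Z$, and (13) gives $\mathbb EV^+\le V(x,y)-\theta V'$.

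Moreover, $V$ is $Z$-smooth with minimum $0$, so that

$$|\langle\bar e,\bar d\rangle|\le\tfrac12\big(\|\bar e\|_{\mathbf M}^2+\|\bar d\|_{\mathbf M^{-1}}^2\big)\le ZV'.$$

Thus $\mathbb EV^+\le2V'$, and finally $(1+\theta/2)\,\mathbb EV^+\le V(x,y)$. We obtain:

**Theorem 3** *Assume (11). Iterate (12) and (14), starting from $x^0$ and $y^0=\nabla h(x^0)$. Each iteration makes one call, and*

$$\mathbb E\,D_h(x^t,x^*)\le\Big(1+\frac1{4\sum_i\chi_i}\Big)^{-t}\big\langle x^0-x^*,\nabla h(x^0)-\nabla h(x^*)\big\rangle .$$

## 4 The Nonstrongly Convex Case

We return to (1), with $H\ge0$. We assume that no $H_{ii}$ vanishes, and rescale the blocks so that

$$\|H_{ii}\|=1\quad\text{for all }i. \tag{15}$$

Then $\|H\|\le m$. Define $T_0(H,\varepsilon)$ like $T(H,\varepsilon)$, but for the guarantee $\mathbb E\|x-x^*\|_H^2\le\varepsilon\|x^0-x^*\|^2$, required for every minimizer $x^*$. For $\mu>0$, let $H_\mu=H+\mu I$ and

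$$\chi_i(\mu)=\chi_i(H_\mu),\qquad Z(\mu)=\sum_i\chi_i(\mu),\qquad\Phi(\varepsilon)=\int_\varepsilon^1Z(\mu)\,\frac{d\mu}\mu .$$

For $0<\mu'\le\mu$ we have

$$1\le\chi_i(\mu)\le\sqrt{1+1/\mu},\qquad\chi_i(\mu)\le\chi_i(\mu')\le\sqrt{\mu/\mu'}\ \chi_i(\mu). \tag{16}$$

The first two bounds follow from (2). The last follows from (6) and $H_{\mu'}\le H_\mu\le(\mu/\mu')H_{\mu'}$. For the monotonicity, take $v$ in the range and $w$ in the kernel of $P_i$. Then $\langle v,H_\mu w\rangle$ does not depend on $\mu$, while the norms of $v$ and $w$ increase with $\mu$. So the angle in (6) is nondecreasing in $\mu$.

Let $M_i$ be given by (8) for $S=H_\mu$. With $u=\mathcal U_{i,M_i}(x,\nabla q(x))$, set

$$x^+=x+\frac1{2\chi_i(\mu)}H_\mu^{-1}\big(H\iota_iu+\iota_iM_iu\big). \tag{17}$$

Since $HH_\mu^{-1}H\le H_\mu$, (7) gives $\|H\iota_iu+\iota_iM_iu\|_{H_\mu^{-1}}^2\le4\chi_i(\mu)\|u\|_{M_i}^2$. Let $e=x-x^*$ and $e^+=x^+-x^*$. Expanding the square and using (5), we get

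$$\|e^+\|_{H_\mu}^2\le\|e\|_{H_\mu}^2-\langle e_i,(He)_i\rangle/\chi_i(\mu).$$

If $i$ has probability $\chi_i(\mu)/Z(\mu)$, then after division by $\mu$,

$$\mathbb E\Big(\|e^+\|^2+\frac1\mu\|e^+\|_H^2\Big)\le\|e\|^2+\frac{1-1/Z(\mu)}\mu\|e\|_H^2. \tag{18}$$

> **Algorithm 3** Randomized block descent, semidefinite case
>
> Define $\mu_t$ by $\int_{\mu_t}^mZ(\mu)\,d\mu/\mu=t/2$.
>
> For $t\ge0$, let $\mu=\mu_{t+1}$, draw $i$ with probability $\chi_i(\mu)/Z(\mu)$, and obtain $x^{t+1}$ from $x^t$ by (17).

Let $s=\log(\mu_t/\mu_{t+1})$. As $Z\ge2$, we have $s\le1/4$, and (16) shows that $Z\ge Z(\mu_{t+1})/2$ on $[\mu_{t+1},\mu_t]$. Therefore $s\le1/Z(\mu_{t+1})$, which gives $1-1/Z(\mu_{t+1})\le\mu_{t+1}/\mu_t$.

By (18), the expectation of $\|x^t-x^*\|^2+\|x^t-x^*\|_H^2/\mu_t$ is then nonincreasing. Since $\mu_0=m\ge\|H\|$, its initial value is at most $2\|x^0-x^*\|^2$. Using $Z\le\sqrt2\,m$ on $[1,m]$, we conclude:

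**Theorem 4** *If $H\ge0$ satisfies (15), the iterates of Algorithm 3 satisfy $\mathbb E\|x^t-x^*\|_H^2\le2\mu_t\|x^0-x^*\|^2$. In particular, for $0<\varepsilon<1$,*

$$T_0(H,\varepsilon)\le2\Phi(\varepsilon/2)+3m\log m+1 .$$

By (16), one always has $\Phi(\varepsilon)=O(m/\sqrt\varepsilon)$, which is the usual accelerated order. It can be much smaller. For example, let $H$ be the normalized Dirichlet Laplacian of a finite subset of $\mathbb Z^d$. Then $(H_\mu^{-1})_{ii}$ is at most the corresponding Green function of $\mathbb Z^d$ at the origin. This is $O(\log(2/\mu))$ for $d=2$ and $O(1)$ for $d\ge3$, when $\mu\le1$. As $\varepsilon\to0$, $\Phi(\varepsilon)/m$ is therefore $O(\log^{3/2}(1/\varepsilon))$ and $O(\log(1/\varepsilon))$ respectively, uniformly in the subset.

## 5 Lower Bounds

### 5.1 Chains

The hard instances are built from the quantities which appear on the right of (5). Let $p_j(z)=\langle z_j,(Hz)_j\rangle$. We call a sequence $z^1,\dots,z^{2k+1}$ in $\mathcal X$ an *$i$-chain* if, for $1\le l\le k$ and $j\ne i$,

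$$p_i(z^{2l})+p_i(z^{2l+1})\le0,\qquad p_j(z^{2l-1})+p_j(z^{2l})\le0,\qquad p_j(z^{2k+1})\le0. \tag{19}$$

The vectors of a chain will be channels of the solution. A method will uncover at most two of them for each call to $f_i$, however often it calls the other functions. The following statement is proved in the Appendix.

**Proposition 1** *Let $H\ge0$. For each $i$ in a nonempty set $\mathcal I\subset\{1,\dots,m\}$, let $(z^{i,s})_s$ be an $i$-chain. Given $T$ and $\delta\in(0,1)$, there is $n$ with the following property. For every method with $n$ channels and at most $T$ calls, there is an instance with $b=0$, $x^0=0$ and a minimizer $x^*$ such that*

$$\|x^*\|^2=\sum_{i,s}\|z^{i,s}\|^2,\qquad\|x^*\|_H^2=\sum_{i,s}\|z^{i,s}\|_H^2,$$

*and the output $x$ of the method satisfies*

$$\mathbb E\|x-x^*\|_H^2\ \ge\ (1-\delta)\min_{r\in\mathbb N^m,\ \sum r_i\le T}\ \sum_{i\in\mathcal I}\ \sum_{s>2r_i}\|z^{i,s}\|_H^2 .$$

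We now construct chains. Let $\mu\ge0$ be such that $S=H_\mu>0$ and $\chi=\chi_i(S)>1$. Choose $\xi\in\mathcal X_i$ with $(S^{-1})_{ii}S_{ii}\xi=\chi^2\xi$ and $\langle\xi,S_{ii}\xi\rangle=1$. Set

$$v=\iota_i\xi,\qquad w=\frac1\chi S^{-1}\iota_iS_{ii}\xi,\qquad z_\pm(\mu)=\frac{\sqrt\chi}{\chi+1}(v\pm w),\qquad\rho(\mu)=\Big(\frac{\chi-1}{\chi+1}\Big)^2 .$$

Write $p_j^S(z)=\langle z_j,(Sz)_j\rangle$, so that $p_j\le p_j^S$. We have $w_i=\chi\xi$ and $(Sw)_i=S_{ii}\xi/\chi$, whence $p_i^S(v\pm w)=(1\pm\chi)(1\pm1/\chi)$. For $j\neq i$ we have $v_j=0$ and $(Sw)_j=0$, whence $p_j^S(v\pm w)=\pm\langle w_j,(Sv)_j\rangle$. Therefore

$$p_i^S(z_+)=1,\qquad p_i^S(z_-)=-\rho,\qquad p_j^S(z_+)+p_j^S(z_-)=0\quad(j\ne i). \tag{20}$$

Summing these identities gives $\|z_+\|_S^2+\|z_-\|_S^2=1-\rho$. The inequality $\log(\beta/\alpha)\le(\beta-\alpha)/\sqrt{\alpha\beta}$, valid for $0<\alpha<\beta$, gives

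$$\log(1/\rho)\le4/\sqrt{\chi^2-1}. \tag{21}$$

Given such parameters $\mu_1,\dots,\mu_k$, let $a_1=1$, $a_{l+1}=\rho(\mu_l)a_l$, and

$$z^{2l-1}=\sqrt{a_l}\,z_+(\mu_l),\qquad z^{2l}=\sqrt{a_l}\,z_-(\mu_l),\qquad z^{2k+1}=\iota_i\zeta. \tag{22}$$

Here $\zeta$ is an eigenvector of $H_{ii}$ for its largest eigenvalue, scaled so that $\langle\zeta,H_{ii}\zeta\rangle=a_{k+1}$. By (20) this is an $i$-chain, and

$$\|z^{2l-1}\|_{H_{\mu_l}}^2+\|z^{2l}\|_{H_{\mu_l}}^2=a_l-a_{l+1},\qquad\|z^{2k+1}\|_H^2=a_{k+1}. \tag{23}$$

### 5.2 The Strongly Convex Case

Let $H>0$, $c_i=\sqrt{\chi_i(H)^2-1}$ and $c=\sum_ic_i$. We may assume $c>0$. For each $i$ with $c_i>0$, take the chain (22) with $k=T$ and all $\mu_l=0$, and multiply it by $\sqrt{c_i/c}$.

By (23), the instance of Proposition 1 has $\|x^*\|_H=1$. If $\sum_ir_i\le T$, then (23), (21) and Jensen's inequality give

$$\sum_i\sum_{s>2r_i}\|z^{i,s}\|_H^2\ \ge\sum_{i:\,c_i>0}\frac{c_i}c\,e^{-4r_i/c_i}\ \ge\ e^{-4T/c}.$$

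A method of accuracy $\varepsilon$ must therefore satisfy $\varepsilon\ge(1-\delta)e^{-4T/c}$. Letting $\delta\to0$, we obtain:

**Theorem 5** *For every $H>0$ and $0<\varepsilon<1$, in the model of Sect. 1.2,*

$$T(H,\varepsilon)\ \ge\ \frac14\sum_i\sqrt{\chi_i(H)^2-1}\ \log\frac1\varepsilon .$$

### 5.3 The Nonstrongly Convex Case

Assume (15). Fix $\eta\in(0,1)$ and let $\mathcal I=\{i:\chi_i(\eta)>5\}$. For $i\in\mathcal I$, (16) provides $\mu_1\in(\eta,1)$ with $\chi_i(\mu_1)=5$. We use (22) with $\mu_{l+1}=\rho(\mu_l)^2\mu_l$, so that $\mu_l=\mu_1a_l^2$. We let $k=k_i\ge0$ be the largest integer with $\mu_{k+1}\ge\eta$. It is finite, because $\rho(\mu)\le\rho(\eta)<1$ on $[\eta,\mu_1]$.

By (23) and (15),

$$\sum_s\|z^s\|^2\le\sum_{l=1}^k\frac{a_l-a_{l+1}}{\mu_1a_l^2}+a_{k+1}\le\frac1{\mu_1}\Big(\frac1{a_{k+1}}-1\Big)+a_{k+1}\le\frac{a_{k+1}}{\mu_{k+1}}\le\frac{\|z^{2k+1}\|_H^2}\eta. \tag{24}$$

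Next we bound the length of the chain from below. Since $\chi_i(\mu_l)\ge5$, (21) gives $\log(\mu_l/\mu_{l+1})\le10/\chi_i(\mu_l)\le2$. By (16), the integral of $\chi_i(\mu)\,d\mu/\mu$ over $[\mu_{l+1},\mu_l]$ is then at most $10e<28$. The first $k_i+1$ of these intervals cover $[\eta,\mu_1]$, and $\chi_i\le5$ on $[\mu_1,1]$. For $i\notin\mathcal I$ we have $\chi_i\le5$ on all of $[\eta,1]$. Hence

$$K:=\sum_{i\in\mathcal I}(k_i+1)\ \ge\ \frac1{28}\Big(\Phi(\eta)-5m\log\frac1\eta\Big).$$

Suppose that $K>0$ and $T\le K/2$. Scale the $i$th chain so that $\sum_s\|z^{i,s}\|^2=(k_i+1)/K$, which gives $\|x^*\|=1$. If $\sum_ir_i\le T$, the chains with $r_i\le k_i$ carry at least half of this squared norm. Their last vectors are counted in the bound of Proposition 1. By (24), the expected squared error is at least $(1-\delta)\eta/2$. For $\eta=3\varepsilon$ and $\delta=1/4$, this exceeds $\varepsilon$.

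Finally, (16) and the substitution $\mu\to\mu/6$ give $\Phi(\varepsilon/2)\le\sqrt6\,\Phi(3\varepsilon)+5m$. Together with Theorem 4, this proves:

**Theorem 6** *For every $H\ge0$ satisfying (15) and $0<\varepsilon<1/3$, in the model of Sect. 1.2,*

$$T_0(H,\varepsilon)\ \ge\ \frac1{56}\Big(\Phi(3\varepsilon)-5m\log\frac1{3\varepsilon}\Big).$$

*Consequently, $T_0(H,\varepsilon)+m\log(m/\varepsilon)$ and $\Phi(\varepsilon)+m\log(m/\varepsilon)$ agree up to universal constant factors.*

## 6 Applications

### 6.1 Obstacle-Type Problems

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded polyhedral Lipschitz domain. Consider nested shape-regular simplicial meshes of sizes $h_l\asymp2^{-l}$, $0\le l\le J$, obtained by uniform refinement of a fixed mesh. We minimize

$$\frac12\sum_{k=1}^n\int_\Omega\langle a\nabla u^k,\nabla u^k\rangle+\sum_{i=1}^mf_i(u(p_i)) \tag{25}$$

over continuous maps $u:\Omega\to\mathbb R^n$ which are piecewise affine on the finest mesh and vanish on $\partial\Omega$. The $p_i$ are the interior nodes, and the matrix field $a$ is symmetric, bounded and uniformly positive definite. The $f_i$ may encode obstacles, friction terms, or the simplex constraints of multiphase models. This is problem (1) with $n$ channels, where $H$ is the stiffness matrix.

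Let $R_l$ be the matrix of the values, at the nodes $p_i$, of the interior hat functions of level $l$. We use the optimality of the preconditioner of Bramble, Pasciak and Xu [3,5,11]: there are $c_1,c_2>0$, independent of $J$, such that

$$c_1H^{-1}\le\sum_{l=0}^Jh_l^{2-d}R_lR_l^*\le c_2H^{-1}.$$

Let $B$ be this sum divided by $c_1$. Then (9) holds with $\kappa=c_2/c_1$. The pairs $M_i=\sqrt{H_{ii}/B_{ii}}$, $\chi_i=\sqrt{H_{ii}B_{ii}}$ are admissible for $H$.

A row of $R_l$ has at most $d+1$ nonzero entries, which are nonnegative with sum at most $1$. Moreover $H_{ii}=O(h_J^{d-2})$. Hence

$$\chi_i^2\le C\sum_{l=0}^J(h_J/h_l)^{d-2},$$

which is $O(\log m)$ if $d=2$ and $O(1)$ if $d=3$.

To run Algorithm 2, we store $x$, $y$, $r$ and the vectors $R_l^*r$. One entry of $Br$ then costs $O(nJ)$ operations. A block step reads $O(1)$ such entries and changes $O(1)$ entries of $r$, so it costs $O(nJ)$ operations and one call. A global step costs $O(mnJ)$ operations and has probability at most $4/m$. Since $J=O(\log m)$, Theorem 2 yields:

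**Theorem 7** *For problem (25), with any proper convex lower semicontinuous $f_i$, any starting point and $0<\varepsilon\le1/2$, Algorithm 2 reaches $\mathbb E\|x-x^*\|_H^2\le\varepsilon\|x^0-x^*\|_H^2$ at the following cost.*

| | Calls to nodal proximity operators | Expected number of other operations |
|---|---|---|
| $d=2$ | $O\big(m\sqrt{\log m}\,\log\frac1\varepsilon\big)$ | $O\big(nm\log^{3/2}m\,\log\frac1\varepsilon\big)$ |
| $d=3$ | $O\big(m\log\frac1\varepsilon\big)$ | $O\big(nm\log m\,\log\frac1\varepsilon\big)$ |

*The constants depend only on the coarse mesh, the shape regularity and the ellipticity bounds of $a$. The algorithm uses the values $c_1,c_2$.*

For comparison, (4) gives $m^{1+1/d}\log(1/\varepsilon)$ calls here. Its dual version gives as few calls as Theorem 7, but works with the dense matrix $H^{-1}$.

Global rates for multilevel methods with obstacles were proved by Tai [22] and Badea [2]. They deteriorate polylogarithmically with the mesh size in dimension two, and like a power of it in dimension three. The multigrid method of [15] converges globally for general block-separable terms. For scalar unknowns and graph Laplacians, nearly or almost linear bounds follow from flow algorithms [8,9]. We know of no earlier nearly linear bound for arbitrary convex terms with vector-valued unknowns.

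### 6.2 Even/Odd Splitting of the Total Variation

The lower bound also identifies splittings whose known rate cannot be improved. Consider the splitting of [6,7] on a periodic image with even side lengths, at least $4$. The blocks are the $m$ even or odd squares of $2\times2$ pixels, each carrying the dual variables of its four edges. For the Huber-smoothed model the coupling is $H=DD^*+\mu I$. Here $D$ is the difference operator, and $\mu$ is the ratio of the smoothing parameter to the regularization parameter.

We have $\|H_{ii}\|=4+\mu$, so $\chi_i(H)^2\le1+4/\mu$. Conversely, let $x$ be the unit circulation around a square of mixed parity adjacent to block $i$. Then $D^*x=0$ and $\|x\|_H^2=4\mu$. Exactly one edge of this circulation belongs to block $i$, so $\|P_ix\|_H^2=2+\mu$. By (6), $\chi_i(H)^2\ge(2+\mu)/(4\mu)$. For $\mu\le1/4$ and $\varepsilon\le1/2$, (3) now gives

$$T(H,\varepsilon)\asymp\frac m{\sqrt\mu}\log\frac1\varepsilon .$$

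The accelerated alternating minimization of [7] makes $m$ calls per iteration and has linear rate $1-\Theta(\sqrt\mu)$. The order of this rate is therefore optimal for this coupling, even among randomized methods which use nonlocal linear algebra. This statement concerns arbitrary convex terms on the squares and arbitrarily many channels. It does not apply to methods which exploit the particular ball constraints of the total variation.

## 7 Conclusion

For a known quadratic coupling and arbitrarily many channels, the randomized proximal complexity of a Dykstra-like problem is governed by the angles between each block and the others. The same two directions, one which moves a single block of $x$ and one which moves a single block of $\nabla q(x)$, give both the algorithm and the hard instances.

Several questions remain. The bounds in (3) differ by a factor close to $2$ when $\bar\chi$ is large, and they do not match when $\bar\chi$ is close to $1$. Our methods are sequential, and we have not studied how many of their steps can be made in parallel. We have also not tested them numerically.

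## Appendix: Proof of Proposition 1

*The functions.* Let $\mathcal A$ be the set of the indices $\alpha=(i,s)$ of the given chains. Let $L=|\mathcal A|$, and let $(\mathbf e_\alpha)$ be the canonical basis of $\mathbb R^L$. For each block $j$ we partition $\mathcal A$ into *segments*, as follows.

- A chain $i\ne j$ is cut into $\{1,2\},\{3,4\},\dots,\{2k_i+1\}$.
- The chain $j$, if $j\in\mathcal I$, is cut into $\{1\},\{2,3\},\dots,\{2k_j,2k_j+1\}$. We call its first segment *initial*.

For a noninitial segment $\sigma$, let $\xi=(z_j^\alpha)_{\alpha\in\sigma}$ and $\pi=-((Hz^\alpha)_j)_{\alpha\in\sigma}$. By (19), $\langle\xi,\pi\rangle\ge0$. Define $\varphi_{j,\sigma}(t\xi)=\frac12t^2\langle\xi,\pi\rangle$ for $t\in\mathbb R$, and $\varphi_{j,\sigma}=+\infty$ outside $\mathbb R\xi$. This function is convex, and $\pi\in\partial\varphi_{j,\sigma}(\xi)$. For the initial segment, let $\varphi_{j,\sigma}$ be the indicator function of $\{0\}$. The sum $\varphi_j=\sum_\sigma\varphi_{j,\sigma}$ is a function on $\mathcal X_j\otimes\mathbb R^L$.

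Let $Q=(T+1)\dim\mathcal X$, and choose an integer $N\ge LQ/\delta$. The space of channels is $F=\mathbb R^L\otimes\mathbb R^N$, so that $n=LN$. An element $\omega$ of $\mathcal X_j\otimes F$ is a list $\omega^1,\dots,\omega^N$ of elements of $\mathcal X_j\otimes\mathbb R^L$. We set

$$f_j(\omega)=\varphi_j(\omega^1-s_j)+\sum_{l=2}^N\varphi_j(\omega^l),$$

where $s_j=z_j^{j,1}\otimes\mathbf e_{(j,1)}$ if $j\in\mathcal I$, and $s_j=0$ otherwise.

Let $\mathbf d$ be the first basis vector of $\mathbb R^N$. The point $z=\sum_\alpha z^\alpha\otimes\mathbf e_\alpha\otimes\mathbf d$ satisfies $-(Hz)_j\in\partial f_j(z_j)$ for all $j$. It is thus a minimizer, and it has the stated norms.

*The effect of a call.* Each $\varphi_{j,\sigma}$ is a quadratic form on a subspace. In any metric $M\otimes I$, the proximity operator of $f_j$ therefore has the form

$$c\mapsto s_j\otimes\mathbf d+(\Lambda\otimes I_N)c,$$

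where $\Lambda$ is linear and block diagonal with respect to the segments of block $j$. For $r\in\mathbb N^m$ and a subspace $W\subset\mathbb R^N$, let

$$F(r,W)=\operatorname{span}\{\mathbf e_{(i,s)}\otimes\mathbf d:\ s\le2r_i\}+\mathbb R^L\otimes W .$$

From the form of the segments, this operator maps $\mathcal X_j\otimes F(r,W)$ into $\mathcal X_j\otimes F(r+\mathbf 1_j,W)$, where $r+\mathbf 1_j$ is $r$ with $r_j$ increased by one.

*A random rotation.* Let $U$ be a Haar-distributed orthogonal map of $F$, acting on the channels. We run the method on the functions $f_j\circ U^{-1}$, for which $x^*=Uz$ is a minimizer. Their proximity operators are those of the $f_j$, conjugated by $U$.

We reveal $U$ gradually. At each stage we have a space $F'=F(r,W)$, where $r$ counts the calls made so far, with these properties:

- the revealed information determines $F'$, the restriction $U|_{F'}$, the seed, and all previous answers;
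- given this information, $U$ is uniformly distributed among the orthogonal extensions of $U|_{F'}$.

Initially $r=0$ and $W=\{0\}$. By the invariance of the Haar measure, a conditional law of this form is preserved when we reveal the image or the preimage of a vector which is already determined.

Suppose that the method calls $f_j$ at a point $c$. In a basis of $\mathcal X_j$, $c$ is a list of at most $\dim\mathcal X$ vectors $y\in F$. We process them one after the other.

Let $y^\perp$ be the component of $y$ orthogonal to $UF'$. If $y^\perp\ne0$, the direction of $U^{-1}y^\perp$ is conditionally uniform on the unit sphere of $F'^\perp$. We reveal this direction, multiply it by an independent chi-distributed radius with $\dim F'^\perp$ degrees of freedom, and add an independent standard Gaussian vector of $F'$. The result is a standard Gaussian vector $g\in F$, independent of the past, such that

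$$U^{-1}y\in F'+\mathbb Rg .$$

If $y^\perp=0$, we take a fresh standard Gaussian vector $g$, and the same inclusion holds. Write $g=\sum_\alpha\mathbf e_\alpha\otimes g_\alpha$. We add the $L$ vectors $g_\alpha$ to $W$ and reveal $U$ on the new space $F(r,W)$, which contains $F'+\mathbb Rg$.

Once all the vectors of $c$ are processed, $U^{-1}c\in\mathcal X_j\otimes F(r,W)$. We then increase $r_j$ by one and reveal $U$ on the enlarged space. By the previous step of the proof, this determines the answer to the call, so both properties are restored. The output $x$ is processed in the same way as a query.

*Conclusion.* At the end, $U^{-1}x\in\mathcal X\otimes F(r,W)$ with $\sum_ir_i\le T$. At most $Q$ vectors have been processed. Hence $W$ lies in the span of $LQ$ independent standard Gaussian vectors of $\mathbb R^N$, and the orthogonal projection $\Pi_W$ satisfies $\mathbb E\|\Pi_W\mathbf d\|^2\le LQ/N\le\delta$.

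For $\alpha=(i,s)$ with $s>2r_i$, the component of $U^{-1}x$ along $\mathbf e_\alpha$ lies in $\mathcal X\otimes W$, while that of $z$ is $z^\alpha\otimes\mathbf d$. The projection onto $\mathcal X\otimes W^\perp$ commutes with the coupling, so

$$\|x-x^*\|_H^2\ \ge\ \big(1-\|\Pi_W\mathbf d\|^2\big)\sum_{i\in\mathcal I}\sum_{s>2r_i}\|z^{i,s}\|_H^2 .$$

We bound the sum from below by its minimum over $r$ and take expectations. The claimed inequality then holds on average over $U$, and hence for at least one $U$. ∎
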